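\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Ent}{\overline{\Gamma}^{*}}

\title{The Key Rate of Distributed Multi-User Secret Sharing under Perfect Privacy: A Nearly Linear Gap between Linear and Nonlinear Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Liu and Kang determined the capacity region of distributed multi-user secret sharing (DMUSS) under perfect privacy. Their linear scheme makes all shares independent, so every storage symbol not taken by a message costs one random key. We ask how far this cost can be reduced. The key rate is the entropy of the shares given the messages, normalized by the share size, which may be arbitrarily large. For every $\varepsilon>0$ and infinitely many $K$, we construct an access structure with $K$ users of unit rate on which their scheme uses $(K-1)/2$ keys and every linear scheme needs key rate at least $K^{1-\varepsilon}$. This holds for all fields and block lengths, even with time sharing between fields. Yet a nonlinear scheme with zero error and perfect privacy has key rate bounded by a constant depending only on $\varepsilon$.

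For every access structure with at least two users, we also characterize the closed region of achievable message rates and key rates in terms of the closure of the entropy cone. Linear decoding functions suffice to approach all of it. The minimum key rate is given by a linear program when one message has positive rate. With two such messages and arbitrarily many users of rate zero, it is undecidable whether the minimum is at most a given integer.
\end{abstract}

\section{Introduction}
Information-theoretic privacy is paid for with randomness. The one-time pad consumes a key as long as the message, and no cipher with perfect secrecy consumes less \cite{Shannon}. In secret sharing \cite{Blakley,Shamir}, the dealer mixes random keys into the shares, and the amount of key is a basic cost alongside the size of the shares. When there are many secrets, one key may be able to protect several of them at once.

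In distributed multi-user secret sharing (DMUSS), a dealer writes shares to $N$ storage nodes. Each of $K$ users reads a fixed set of nodes, from which it must recover its own message without learning about the others. The problem was introduced by Soleymani and Mahdavifar \cite{SM}. Khalesi, Mirmohseni and Maddah-Ali \cite{KMM} found the capacity region under weak privacy, where the other messages are protected one at a time.

Wu, Liu and Kang \cite{WLK} then found the capacity region under perfect privacy, where the other messages are protected jointly. They take the $N$ shares to be independent and choose generic linear decoding functions. The resulting message rates cannot be improved. However, the scheme uses $N-\sum_kR_k$ keys for message rates $R_1,\dots,R_K$, which is the most that $N$ shares can hold.

Randomness in multi-secret sharing has been bounded by entropy methods in \cite{BM}. It has been determined for three and for four binary secrets when every pair of users has one common share \cite{Anil,Mar}. For a single message hidden from arbitrary wiretap sets, it was studied in \cite{ChengYeung}. To our knowledge, the key rate of DMUSS on a general access structure has not been characterized.

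In this paper, we show that how much key can be saved depends heavily on whether the encoder is linear. On one family of access structures, no linear scheme improves on \cite{WLK} by more than a factor $K^{\varepsilon}$, while a nonlinear scheme with large shares reduces the key rate to a constant $C(\varepsilon)$. We then find the trade-off between messages and key for every access structure. The generic decoders of \cite{WLK} remain sufficient, and only the distribution of the shares has to change. The answer involves the closure of the entropy cone, and we show that it admits no algorithmic description in general.

The separation builds on the use of conflicting characteristics in network and index coding \cite{DFZ,LS,BKL}, on the set systems of \cite{FW,Alon}, and on the composition of linear schemes over different fields \cite{BI}. Section~\ref{sec_compare} compares our results with these works.

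Section~\ref{sec_model} gives the system model and Section~\ref{sec_main} the main results. Sections~\ref{sec_conv} and~\ref{sec_ach} contain the converse and achievability proofs. Section~\ref{sec_eval} treats the evaluation of the region, and Section~\ref{sec_concl} concludes.

\section{System Model}\label{sec_model}
There are $K\geq2$ users and $N$ storage nodes. User $k\in[K]$ reads the nodes in its access set $A_k\subseteq[N]$, and $\cA=(A_1,\dots,A_K)$ is the access structure. For $S\subseteq[K]$ we write $A_S=\bigcup_{i\in S}A_i$ and $R_S=\sum_{i\in S}R_i$.

\begin{Definition}[DMUSS Scheme]
A scheme with alphabet size $Q\geq2$ consists of independent messages $W_1,\dots,W_K$, each uniform on a finite set, and shares $Y_1,\dots,Y_N$, each taking at most $Q$ values. For every $k$ they satisfy the correctness and perfect privacy conditions
\begin{align}
H(W_k|Y_{A_k})=0,\qquad I(W_{[K]\setminus\{k\}};Y_{A_k})=0.
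\end{align}
With logarithms to base $Q$, the rate tuple $\br=(R_1,\dots,R_K)$ and the key rate $\rho$ are
\begin{align}
R_k=H(W_k),\qquad \rho=H(Y_{[N]}|W_{[K]}).
\end{align}
\end{Definition}

Any key from which the dealer computes the shares, given the messages, has entropy at least $\rho$. Conversely, $\rho\log_2Q+2$ fair bits suffice on average \cite{KY}.

\begin{Definition}[Abelian Scheme]
A scheme is abelian if all its messages and shares are images, under group homomorphisms, of one uniformly distributed element of a finite abelian group.
\end{Definition}

Linear schemes over any finite field and with any block length are abelian. So is any time sharing between linear schemes over different fields.

\begin{Definition}[Rate-Key Region]
The region $\cK_{\cA}$ is the closure of the set of pairs $(\br,\rho)$ for which some scheme has rate tuple $\br$ and key rate at most $\rho$. We put $\rho^*(\cA,\br)=\inf\{\rho:(\br,\rho)\in\cK_{\cA}\}$. The quantity $\rho^{\rm ab}(\cA,\br)$ is defined in the same way using abelian schemes only.
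\end{Definition}

By \cite{WLK}, the capacity region consists of the non-negative $\br$ with
\begin{align}\label{capacity}
R_S\leq|A_S\setminus A_k|\qquad\text{for all }k\in[K],\ S\subseteq[K]\setminus\{k\},
\end{align}
and every integral $\br$ in this region has a linear scheme with key rate $N-R_{[K]}$.

Finally, $\Ent_N$ denotes the closure of the set of entropy functions $X\mapsto H(Z_X)$ of finite random variables $Z_1,\dots,Z_N$. It is a convex cone \cite{Yeung}, so the base of the logarithm does not matter. Its members are polymatroids, that is, they are monotone, submodular and zero at $\emptyset$. For a set function $h$ we write $h(X|X')=h(X\cup X')-h(X')$.

\section{Main Results}\label{sec_main}
\begin{Theorem}\label{thm_gap}
For every $\varepsilon\in(0,1)$ there is a constant $C(\varepsilon)$ with the following property. For infinitely many $K$, there is an explicit access structure $\cA$ with $K$ users and $(3K-1)/2$ nodes such that $\mathbf1=(1,\dots,1)$ lies on the boundary of the capacity region and
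\begin{align}
\rho^*(\cA,\mathbf1)\leq C(\varepsilon),\qquad K^{1-\varepsilon}\leq\rho^{\rm ab}(\cA,\mathbf1)\leq\frac{K-1}{2}.
\end{align}
\end{Theorem}

\begin{Theorem}\label{thm_region}
Let $\br\geq0$. Then $(\br,\rho)\in\cK_{\cA}$ if and only if some $h\in\Ent_N$ satisfies
\begin{align}
h(\{n\})&\leq1&&\text{for all }n\in[N],\label{reg1}\\
R_S&\leq h(A_S|A_k)&&\text{for all }k\in[K],\ S\subseteq[K]\setminus\{k\},\label{reg2}\\
h([N])&\leq\rho+R_{[K]}.\label{reg3}
\end{align}
Every point of $\cK_{\cA}$ is approached by schemes whose decoding functions are linear over large fields of any prescribed characteristic.
\end{Theorem}

\begin{Theorem}\label{thm_eval}
\begin{enumerate}
\item If $\br$ satisfies \eqref{capacity} and $R_k=0$ for $k\neq1$, then
\begin{align}\label{lp}
\rho^*(\cA,\br)=\min\Big\{\sum_{n\in A_1}x_n-R_1:\ x\in[0,1]^{A_1},\ \sum_{n\in A_1\setminus A_k}x_n\geq R_1\ \text{for all }k\neq1\Big\}.
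\end{align}
\item No algorithm decides whether $(\br,\rho)\in\cK_{\cA}$, given $\cA$ and integral $(\br,\rho)$, even if exactly two entries of $\br$ are positive.
\item For some $\cA$, the region $\cK_{\cA}$ is not a polyhedron.
\end{enumerate}
\end{Theorem}

\begin{Remark}\normalfont
The exponent in Theorem~\ref{thm_gap} is the best possible for $N=O(K)$, up to $\varepsilon$, because the scheme of \cite{WLK} never uses more than $N$ keys. The nonlinear scheme has rates exactly one and exact privacy. Its alphabet size grows with $K$, and our constant $C(\varepsilon)$ grows quickly as $\varepsilon\to0$.
\end{Remark}

\begin{Remark}\normalfont
Taking $h(X)=|X|$ in Theorem~\ref{thm_region} gives \eqref{capacity} with key rate $N-R_{[K]}$. The theorem says that independent shares may be replaced by any correlated source, with set differences replaced by conditional entropies. The main work is to obtain perfect privacy rather than small leakage.
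\end{Remark}

We now describe the access structure of Theorem~\ref{thm_gap}. Let $\kappa$ be the binary entropy of $2/t$, in bits, and fix an integer $t\geq4$ so large that
\begin{align}\label{choose_t}
(1-2\kappa)(1-1/t)>1-\varepsilon.
\end{align}
Fix distinct primes $p_1,\dots,p_t\geq t$. Let $w$ be a large integer, put $m=tw$, and equip $\Omega_0=\{0,1\}^m$ with the Hamming distance $d$. For $x\in\Omega_0$ and a prime $p$, define the disjoint sets
\begin{align}
B(x)=\{y:d(x,y)=w\},\qquad F_p(x)=\{y:d(x,y)\not\equiv w\ (\mathrm{mod}\ p)\}.
\end{align}
Let $\Omega=\Omega_0^t$. For $\bx=(x_1,\dots,x_t)\in\Omega$ and $0\leq j\leq t$, put
\begin{align}
B_\bx^j&=B(x_1)\times\dots\times B(x_j)\times\Omega_0^{t-j},\\
F_\bx^j&=\bigcup_{i=1}^{j}B(x_1)\times\dots\times B(x_{i-1})\times F_{p_i}(x_i)\times\Omega_0^{t-i},
\end{align}
and write $B_\bx=B_\bx^t$ and $F_\bx=F_\bx^t$. The storage nodes are the elements of $\Omega$, two further nodes $\alpha_\bx,\beta_\bx$ for each $\bx\in\Omega$, and one node $\beta_0$. The users are $u_\bx,v_\bx$ for each $\bx\in\Omega$, and $v_0$. Their access sets are
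\begin{align}\label{structure}
A_{u_\bx}=B_\bx\cup\{\alpha_\bx\},\qquad A_{v_\bx}=F_\bx\cup\{\alpha_\bx,\beta_\bx\},\qquad A_{v_0}=\Omega\cup\{\beta_0\}.
\end{align}
With $\nu=|\Omega|=2^{mt}$, we have $K=2\nu+1$ and $N=3\nu+1$. We also use the notation
\begin{align}
b=\binom mw,\qquad D(s)=\sum_{i=0}^{s}\binom mi,\qquad \delta=\frac{b\,D(2w)}{2^m}.
\end{align}
Since $b\leq D(2w)\leq2^{\kappa m}$, we have $\delta\leq2^{-(1-2\kappa)m}<1$.

\section{The Converse Proof}\label{sec_conv}
\subsection{Arbitrary schemes}
The building block is the set-difference bound of \cite{WLK}, with the conditioning retained.

\begin{Lemma}\label{lem_basic}
Every scheme satisfies, for all $k$ and $S\subseteq[K]\setminus\{k\}$,
\begin{align}
R_S\leq H(Y_{A_S}|Y_{A_k}),\qquad H(Y_{[N]})=\rho+R_{[K]},\qquad H(Y_{A_k})\leq\rho+R_k.
\end{align}
\end{Lemma}
\begin{IEEEproof}
Privacy gives $R_S=H(W_S|Y_{A_k})$, and $W_S$ is a function of $Y_{A_S}$. The second relation holds because the shares determine all messages. For the third, privacy gives $H(Y_{A_k})=H(Y_{A_k}|W_{[K]\setminus\{k\}})\leq H(W_k)+H(Y_{A_k}|W_{[K]})$.
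\end{IEEEproof}

Thus $h(X)=H(Y_X)$ satisfies \eqref{reg1}--\eqref{reg3}. The members of $\Ent_N$ satisfying \eqref{reg1} form a compact set, so these conditions pass to the closure. This proves the converse of Theorem~\ref{thm_region}.

\subsection{Abelian schemes}
For subgroups $U_y$ of a finite abelian group, write $U_X=\sum_{y\in X}U_y$ and $\lambda(X)=\log|U_X|$. The function $\lambda$ is a polymatroid. The next lemma says that, away from characteristic $p$, the set $F_p(x)$ almost generates $B(x)$ on average.

\begin{Lemma}\label{lem_cube}
Let $p\geq t$ be prime. Let $U_y$, $y\in\Omega_0$, be subgroups of a finite abelian group $U$ whose order is not divisible by $p$. Then
\begin{align}
2^{-m}\sum_{x\in\Omega_0}\lambda(B(x)|F_p(x))\leq\delta\log|U|.
\end{align}
\end{Lemma}
\begin{IEEEproof}
The group $U$ and all its subgroups are modules over $\Lambda=\mathbb Z[1/p]$. Consider the polynomial
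\begin{align}
\psi(s)=\frac{1}{p^w\,w!}\prod_{i=1}^w(s-w-ip).
\end{align}
Its value at any integer $s$ lies in $\Lambda$. Indeed, let $c$ be the largest divisor of $w!$ prime to $p$, and choose an integer $a$ with $pa\equiv s-w\pmod c$. Modulo $c$, the product equals $p^w\prod_{i=1}^w(a-i)$, which is divisible by $w!$. Moreover, $\psi(w)=(-1)^w$. Since $m-w\leq pw$, we also have $\psi(s)=0$ whenever $w<s\leq m$ and $s\equiv w\pmod p$.

Fix $u\in\Omega_0$ of weight $w$. For $x\in\Omega_0$, define $f_x:\Omega_0\to\Lambda$ by
\begin{align}
f_x(y)=\psi(d(x,y))\prod_{i:u_i=1}(x_i\oplus y_i).
\end{align}
The product is nonzero only if $y=x\oplus u$ or $d(x,y)>w$. Hence $f_x(x\oplus u)=\pm1$, and $f_x$ vanishes outside $F_p(x)\cup\{x\oplus u\}$.

Each $x_i\oplus y_i$ equals $y_i$ or $1-y_i$, so $f_x$ has degree at most $2w$ in $y$. Its multilinear expansion is therefore
\begin{align}\label{expansion}
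f_x(y)=\sum_{I\subseteq[m],\,|I|\leq2w}c_{x,I}\prod_{i\in I}y_i.
\end{align}
By M\"obius inversion, each $c_{x,I}$ is a signed sum of values of $f_x$, and so lies in $\Lambda$.

Now consider the homomorphism
\begin{align}
\Phi:\bigoplus_{y\in\Omega_0}U_y\to U^{D(2w)},\qquad (g_y)_y\mapsto\Big(\sum_y\Big(\prod_{i\in I}y_i\Big)g_y\Big)_{|I|\leq2w}.
\end{align}
If $(g_y)_y\in\ker\Phi$, then \eqref{expansion} gives $\sum_yf_x(y)g_y=0$, and hence $g_{x\oplus u}\in U_{F_p(x)}$, for every $x$. It follows that $|\ker\Phi|\leq\prod_x|U_{x\oplus u}\cap U_{F_p(x)}|$. Therefore
\begin{align}
\sum_x\lambda(\{x\oplus u\}|F_p(x))=\sum_x\log\frac{|U_{x\oplus u}|}{|U_{x\oplus u}\cap U_{F_p(x)}|}\leq\log|\operatorname{im}\Phi|\leq D(2w)\log|U|.
\end{align}
Summing over the $b$ choices of $u$ and using subadditivity proves the lemma.
\end{IEEEproof}

A given characteristic coincides with at most one of the $t$ primes. Hence Lemma~\ref{lem_cube} applies in at least $t-1$ coordinates of $\Omega$.

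\begin{Lemma}\label{lem_product}
Every abelian scheme on the access structure \eqref{structure} satisfies
\begin{align}\label{rank_ineq}
\frac1\nu\sum_{\bx\in\Omega}H(Y_{B_\bx}|Y_{F_\bx})\leq\delta^{t-1}H(Y_\Omega).
\end{align}
\end{Lemma}
\begin{IEEEproof}
Write $Y_\bz=\chi_\bz(g)$, where $g$ is uniform on an abelian group $G$ and $\chi_\bz$ is a homomorphism. Let $U_\bz$ be the annihilator of $\ker\chi_\bz$ in the character group of $G$. For $X\subseteq\Omega$, duality gives
\begin{align}
H(Y_X)=\log\Big|G\Big/\bigcap_{\bz\in X}\ker\chi_\bz\Big|=\log|U_X|=\lambda(X).
\end{align}
The function $\lambda$ is a sum of contributions from the Sylow subgroups, and \eqref{rank_ineq} is linear in $\lambda$. We may therefore assume that all $U_\bz$ are $\ell$-groups for one prime $\ell$.

Let $\mu_j$ be the average of $\lambda(B_\bx^j|F_\bx^j)$ over $\bx$. Then $\mu_0=\lambda(\Omega)$. Also $\mu_j\leq\mu_{j-1}$, since $B_\bx^j\subseteq B_\bx^{j-1}$ and $F_\bx^j\supseteq F_\bx^{j-1}$.

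Suppose that $p_j\neq\ell$. Fix $x_1,\dots,x_{j-1}$, which determine $B=B_\bx^{j-1}$ and $F=F_\bx^{j-1}$. Let $U'=(U_B+U_F)/U_F$. For $y\in\Omega_0$, let $U'_y$ be the image in $U'$ of $U_{\{\bz\in B:\,z_j=y\}}$, and let $\lambda'$ be the polymatroid of these subgroups. Then
\begin{align}
\log|U'|=\lambda(B|F),\qquad\lambda'(B(x_j)|F_{p_j}(x_j))=\lambda(B_\bx^j|F_\bx^j).
\end{align}
Applying Lemma~\ref{lem_cube} and averaging over $x_1,\dots,x_{j-1}$ gives $\mu_j\leq\delta\mu_{j-1}$. This holds for at least $t-1$ indices $j$, so $\mu_t\leq\delta^{t-1}\mu_0$.
\end{IEEEproof}

Lemma~\ref{lem_basic} with $k=v_\bx$ and $S=\{u_\bx\}$ gives $R_{u_\bx}\leq H(Y_{B_\bx}|Y_{F_\bx})$. With $k=v_0$, it gives $H(Y_\Omega)\leq\rho+R_{v_0}$. So every abelian scheme satisfies
\begin{align}
\frac1\nu\sum_\bx R_{u_\bx}\leq\delta^{t-1}(\rho+R_{v_0}),
\end{align}
and this inequality survives taking limits. Consequently
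\begin{align}
\rho^{\rm ab}(\cA,\mathbf1)\geq\delta^{-(t-1)}-1\geq\nu^{(1-2\kappa)(1-1/t)}-1.
\end{align}
By \eqref{choose_t}, the right side is at least $K^{1-\varepsilon}$ for all large $w$. This is the lower bound of Theorem~\ref{thm_gap}.

\section{The Achievability Proof}\label{sec_ach}
We first give the explicit scheme for Theorem~\ref{thm_gap}, then the general scheme for Theorem~\ref{thm_region}, and finally two small examples.

\subsection{A scheme with bounded key rate}
In characteristic $p$, the conclusion of Lemma~\ref{lem_cube} fails by a large factor.

\begin{Lemma}\label{lem_poly}
Let $T$ be a uniformly random multilinear polynomial in $m$ variables, of degree at most $w+p-1$, over a finite field of characteristic $p$. For every $x\in\Omega_0$, the values of $T$ on $B(x)$ are jointly uniform and independent of its values on $F_p(x)$. The number of coefficients of $T$ is $D(w+p-1)\leq t^pb$.
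\end{Lemma}
\begin{IEEEproof}
For $z\in B(x)$, the function
\begin{align}
T_z(y)=\big(1-(d(x,y)-w)^{p-1}\big)\prod_{i:z_i\neq x_i}(x_i\oplus y_i)
\end{align}
is given on $\Omega_0$ by a multilinear polynomial of degree at most $w+p-1$. It equals one at $z$. It vanishes on $B(x)\setminus\{z\}$ because of the product, and on $F_p(x)$ by Fermat's little theorem. Adding a fixed combination of the $T_z$ to $T$ preserves the law of $T$ and its values on $F_p(x)$, while shifting its values on $B(x)$ arbitrarily. This proves the first claim.

As $m=tw$, we have $\binom m{i-1}\leq\frac12\binom mi$ for $1\leq i\leq w$, and $\binom m{i+1}\leq t\binom mi$ for $i\geq w$. Hence $D(w+p-1)\leq b+b\sum_{i=0}^{p-1}t^i\leq t^pb$.
\end{IEEEproof}

Thus a constant fraction of the entropy of $T$ can be read on $B(x)$ while remaining hidden from $F_p(x)$. Algorithm~\ref{alg} uses this fact $t$ times, changing the characteristic each time. It labels the tree whose vertices at depth $j$ are the sequences in $\Omega_0^j$. The leaves of this tree are the nodes in $\Omega$.

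\begin{algorithm}
\caption{Encoding for the access structure \eqref{structure}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A prime power $q$ and $K$ messages in $\F_q^{b^t}$.
\ENSURE Shares with alphabet size $Q=q^{b^t}$.
\STATE Put $Q_t=q$. For $j=t,\dots,1$, let $q_j$ be the least power of $p_j$ with $q_j\geq Q_j$, and put $D_j=D(w+p_j-1)$ and $Q_{j-1}=q_j^{D_j}$.
\STATE Give the root a uniform label in $\{0,\dots,Q_0-1\}$.
\STATE For $j=1,\dots,t$, read the label of each vertex $v$ at depth $j-1$ as a multilinear polynomial $T_v$ of degree at most $w+p_j-1$ over $\F_{q_j}$. Read $T_v(y)$ as an integer $a\in\{0,\dots,q_j-1\}$. Give the child $(v,y)$ the label $\lfloor(Q_ja+\theta)/q_j\rfloor$, where $\theta$ is uniform on $\{0,\dots,Q_j-1\}$ and is drawn afresh for each child.
\STATE For $\bz\in\Omega$, let $Y_\bz$ be the label of the leaf $\bz$, read as an element of $\F_q$.
\STATE Put $Y_{\alpha_\bx}=W_{u_\bx}+(Y_\bz)_{\bz\in B_\bx}$, $Y_{\beta_\bx}=W_{v_\bx}$ and $Y_{\beta_0}=W_{v_0}$.
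\end{algorithmic}
\end{algorithm}

All identifications in the algorithm are fixed bijections. The rounding in step 3 has two properties. If $a$ is uniform, then the new label is exactly uniform on $\{0,\dots,Q_j-1\}$. Given $a$, the new label has at most two possible values, because $Q_j\leq q_j$.

\subsubsection{Correctness and perfect privacy}
Correctness is immediate from step 5. For privacy, fix $\bx$. Call a vertex $(y_1,\dots,y_j)$ \emph{good} if $y_i\in B(x_i)$ for all $i\leq j$. Call it \emph{exposed} if its parent is good and $y_j\in F_{p_j}(x_j)$. The good leaves form $B_\bx$, and the leaves at or below exposed vertices form $F_\bx$.

We claim that the labels of the good vertices at depth $j$ are jointly uniform and independent of the labels of all exposed vertices at depth at most $j$. This is clear for $j=0$. Assume it for $j-1$, and condition on the exposed labels up to that depth. The good vertices at depth $j-1$ then carry independent uniform polynomials. By Lemma~\ref{lem_poly}, their values on $B(x_j)$ are jointly uniform and independent of their values on $F_{p_j}(x_j)$. Independent rounding preserves both properties, which proves the claim.

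Labels below an exposed vertex are computed from its label and from variables $\theta$ that affect no good or exposed vertex. Hence $Y_{B_\bx}$ is uniform and independent of $Y_{F_\bx}$. As $Y_\Omega$ is independent of the messages, the pair $(Y_{F_\bx},Y_{\alpha_\bx})$ is independent of all messages. This gives privacy against $v_\bx$. The views of $u_\bx$ and $v_0$ are functions of $Y_\Omega$ and their own messages, which gives privacy against them.

\subsubsection{The key rate}
The tree has fewer than $2\nu$ vertices, so $Y_\Omega$ takes at most $Q_02^{2\nu}$ values. Since $q_j<p_jQ_j$, we have $\log_2Q_0\leq(\prod_jD_j)\log_2q+O(1)$ as $q\to\infty$ with the access structure fixed. By Lemma~\ref{lem_poly}, for large $q$,
\begin{align}
\rho=H(Y_\Omega)\leq\frac{\log_2Q_0+2\nu}{b^t\log_2q}\leq\prod_{j=1}^t\frac{D_j}{b}+1\leq t^{p_1+\dots+p_t}+1=:C(\varepsilon).
\end{align}
This constant does not depend on $w$.

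The scheme shows that $\mathbf1$ is in the capacity region. It lies on the boundary because $|A_{u_\bx}\setminus A_{v_0}|=1$. At this point the scheme of \cite{WLK} has key rate $N-K=(K-1)/2$. The proof of Theorem~\ref{thm_gap} is complete.

\subsection{A scheme for every point of the region}
We use the following standard consequence of the method of types; see \cite{ChanYeung}.

\begin{Lemma}\label{lem_types}
Let $h\in\Ent_N$ and $\gamma>0$. For all sufficiently large $Q$, there are random variables $Z_1,\dots,Z_N$ such that every $Z_X$ is uniform on a set of size between $Q^{h(X)-\gamma}$ and $Q^{h(X)+\gamma}$.
\end{Lemma}
\begin{IEEEproof}
Take a distribution with rational probabilities whose entropies, in bits, are within $\gamma/2$ of $h$. Let $l$ be the largest multiple of their common denominator not exceeding $\log_2Q$. Let $Z_{[N]}$ be uniform on the sequences of length $l$ having this type. By symmetry, each $Z_X$ is uniform on the marginal type class. The binary logarithm of the size of that class is $l$ times the marginal entropy, up to $O(\log l)$.
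\end{IEEEproof}

Let $h,\br,\rho$ satisfy \eqref{reg1}--\eqref{reg3}, and fix $\gamma\in(0,1)$. Choose a block length $L$ and non-negative multiples $R_k'$ of $1/L$ with
\begin{align}
(1-\gamma)R_k-\gamma\leq R_k'\leq(1-\gamma)R_k.
\end{align}
Shares are row vectors in $\F_q^L$, so $Q=q^L$. Here $q$ tends to infinity through the powers of any fixed prime. For $X\subseteq[N]\setminus A_k$, define
\begin{align}
e_k(X)=\max_{S\subseteq[K]\setminus\{k\}}\big(R_S'-|A_S\setminus(A_k\cup X)|\big).
\end{align}
By \eqref{reg1} and \eqref{reg2}, $R_S\leq h(X|A_k)+|A_S\setminus(A_k\cup X)|$. Hence
\begin{align}\label{deficiency}
0\leq e_k(X)\leq(1-\gamma)h(X|A_k),
\end{align}
and in particular $e_k(\emptyset)=0$.

\subsubsection{Decoding functions}
As in \cite{WLK}, we let $W_{[K]}=Y_{[N]}V$. The matrix $V$ has $L$ rows for each node and $LR_k'$ columns for user $k$. An entry belonging to node $n$ and user $k$ is a distinct indeterminate if $n\in A_k$, and zero otherwise. Once $q$ exceeds the degree of the product of all nonzero minors, we can assign values that keep all these minors nonzero. The rank of each submatrix is then the size of a largest matching in its pattern of indeterminates.

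Let $V_{n,k}$ be the block formed by the rows of node $n$ and the columns of all users other than $k$. Put $M_k=Q^{R'_{[K]\setminus\{k\}}}$. By the deficiency form of Hall's theorem, a largest matching misses $\max_J(|J|-|\mathcal N(J)|)$ columns, where $J$ ranges over column sets and $\mathcal N(J)$ is the set of adjacent rows. This maximum is attained when $J$ consists of all columns of some set of users. Therefore
\begin{align}\label{rowspace}
\text{the rows of the blocks }V_{n,k},\ n\notin A_k\cup X,\text{ span a space of size }M_kQ^{-e_k(X)}.
\end{align}

\subsubsection{Approximate privacy}
Call a distribution of $Y_{[N]}$ on $\F_q^{NL}$ \emph{$\eta$-balanced} if
\begin{align}\label{balanced}
\big|M_k\Pr(W_{[K]\setminus\{k\}}=\omega\mid Y_{A_k}=y)-1\big|\leq\eta
\end{align}
for all $k$, all $M_k$ vectors $\omega$, and all $y$ of positive probability.

Apply Lemma~\ref{lem_types}, with accuracy $\gamma/4$, to the function $(1-\gamma)h(X)+\gamma|X|$, which lies in $\Ent_N$. The resulting variables satisfy $H(Z_{[N]})\leq h([N])+\gamma N+\gamma/4$. By \eqref{deficiency}, for every nonempty $X\subseteq[N]\setminus A_k$ they also satisfy
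\begin{align}\label{minentropy}
\Pr(Z_X=z_X\mid Z_{A_k}=z_{A_k})\leq Q^{-e_k(X)-\gamma/2}.
\end{align}
We pass each $Z_n$ through a random table, in the manner of tabulation hashing \cite{PT}.

\begin{Lemma}\label{lem_hash}
For every $\eta>0$ and all sufficiently large $q$, there are maps $\varphi_n$ into $\F_q^L$ such that the distribution of $(\varphi_n(Z_n))_{n\in[N]}$ is $\eta$-balanced.
\end{Lemma}
\begin{IEEEproof}
Choose all values of all the maps independently and uniformly. Fix $k$, a value of $Z_{A_k}$, and $\omega$. If $A_k=[N]$, then $M_k=1$ and there is nothing to prove. Otherwise, let $\pi$ be the conditional law of $Z_{[N]\setminus A_k}$, and put
\begin{align}
\xi(z)=M_k\,\mathbf1\Big\{\sum_{n\notin A_k}\varphi_n(z_n)V_{n,k}=\omega\Big\},\qquad \Xi=\sum_z\pi(z)(\xi(z)-1).
\end{align}
By \eqref{rowspace} with $X=\emptyset$, we have $\mathbb E\,\xi(z)=1$. Fix an integer $s$ with $s\gamma/2>2N+1$, and expand
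\begin{align}\label{moment}
\mathbb E\,\Xi^{2s}=\sum_{z^1,\dots,z^{2s}}\ \prod_i\pi(z^i)\cdot\mathbb E\prod_i(\xi(z^i)-1).
\end{align}
Group the terms by their pattern, which records the equalities $z_n^i=z_n^j$ that hold. The number of patterns depends only on $s$ and $N$. Given a pattern, join $i\neq j$ if $z^i$ and $z^j$ agree in some coordinate. If some $i$ is isolated, then $\xi(z^i)-1$ is independent of the other factors, and the term vanishes.

Otherwise the graph has at most $s$ components. Reorder the indices so that every vertex, except the first of its component, has an earlier neighbor. Let $X_i$ be the set of coordinates in which $z^i$ agrees with an earlier tuple. At least $s$ of the sets $X_i$ are nonempty.

Condition on the table entries used by the tuples before $z^i$. The entries $\varphi_n(z_n^i)$ with $n\notin A_k\cup X_i$ are still independent and uniform. By \eqref{rowspace}, the conditional mean of $|\xi(z^i)-1|$ is at most $2Q^{e_k(X_i)}$. So the expectation in each term with this pattern is at most $4^s\prod_iQ^{e_k(X_i)}$ in absolute value.

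The pattern and the earlier tuples determine $z^i$ on $X_i$. By \eqref{minentropy}, the total weight $\sum\prod_i\pi(z^i)$ of the pattern is therefore at most $\prod_{i:X_i\neq\emptyset}Q^{-e_k(X_i)-\gamma/2}$. Multiplying the two bounds and using $e_k(\emptyset)=0$ gives $\mathbb E\,\Xi^{2s}=O(Q^{-s\gamma/2})$.

There are at most $KQ^{2N+1}$ choices of $k$, the value of $Z_{A_k}$, and $\omega$. By Markov's inequality and the union bound, for large $q$ some choice of the maps has $|\Xi|\leq\eta$ in every case. Given $Z_{A_k}$, the nodes in $A_k$ contribute a constant to $W_{[K]\setminus\{k\}}$. Thus \eqref{balanced} holds with conditioning on $Z_{A_k}$. Averaging gives it with conditioning on $Y_{A_k}$.
\end{IEEEproof}

\subsubsection{The perfect privacy condition}
Because the decoders are linear, the remaining leakage can be removed one user at a time.

\begin{Lemma}\label{lem_exact}
There is $\eta>0$, depending only on $K$ and $\gamma$, such that for every $\eta$-balanced distribution $P$ there is a $0$-balanced distribution $P^*$ with $P^*\geq(1-\gamma)P$ pointwise.
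\end{Lemma}
\begin{IEEEproof}
Let $G_k$ be the subspace of $\F_q^{NL}$ on which the shares in $A_k$ vanish. Let $G_k'\subseteq G_k$ be the subspace on which $W_{[K]\setminus\{k\}}$ also vanishes. By \eqref{rowspace}, $|G_k/G_k'|=M_k$. Let $E_k$ and $E_k'$ be the operators that average a real function over the cosets of $G_k$ and of $G_k'$, and put $\Delta_k=E_k'-E_k$. Then \eqref{balanced} is equivalent to the pointwise inequality
\begin{align}
|\Delta_kP|\leq\eta E_kP.
\end{align}
The averaging operators preserve order and total mass. They all commute, being convolutions on an abelian group. Also $\Delta_k^2=\Delta_k$ and $\Delta_kE_k=0$.

Suppose that $P$ is $\eta$-balanced with $\eta\leq1$. Fix $k$, put $\sigma=\sqrt\eta$, and define $P'$ by
\begin{align}
(1+2\sigma)P'=(I-\Delta_k+2\sigma E_k)P=(I-E_k'+(1+2\sigma)E_k)P.
\end{align}
The function $P'$ has total mass one, and
\begin{align}\label{dominate}
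(1+2\sigma)P'\geq P+\sigma E_kP.
\end{align}
Hence it is a distribution. We have $\Delta_kP'=0$, and by commutativity $\Delta_jP'=0$ whenever $\Delta_jP=0$. For every $j$, using $E_k'P\leq2E_kP$ and then \eqref{dominate},
\begin{align}
(1+2\sigma)|\Delta_jP'|&\leq(I+E_k'+3E_k)|\Delta_jP|\nonumber\\
&\leq\eta E_j(P+5E_kP)\nonumber\\
&\leq5\sigma E_j(P+\sigma E_kP)\leq5\sigma(1+2\sigma)E_jP'.
\end{align}
So $P'$ is $5\sqrt\eta$-balanced, and $P'\geq P/(1+2\sqrt\eta)$.

Apply this step for $k=1,\dots,K$ in turn. All $K$ successive balance parameters tend to zero with the initial $\eta$. For small enough $\eta$, they are all at most one and the final distribution is at least $(1-\gamma)P$.
\end{IEEEproof}

\subsubsection{The encoding function and its key rate}
Take $P$ from Lemma~\ref{lem_hash} and $P^*$ from Lemma~\ref{lem_exact}. Under $P^*$, each tuple $W_{[K]\setminus\{k\}}$ is uniform and independent of $Y_{A_k}$, which determines $W_k$. As $K\geq2$, all messages are uniform and mutually independent. The dealer encodes by sampling $P^*$ conditionally on the messages. This is a scheme with rates $R_k'$.

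Write $P^*=(1-\gamma)P+\gamma P''$ for a distribution $P''$. For large $q$,
\begin{align}
H(P^*)\leq H(P)+\gamma N+\log_Q2\leq h([N])+(2N+1)\gamma.
\end{align}
By Lemma~\ref{lem_basic} and \eqref{reg3}, the key rate is at most $\rho+R_{[K]}-R'_{[K]}+(2N+1)\gamma$. Letting $\gamma\to0$ completes the proof of Theorem~\ref{thm_region}.

\subsection{Two examples}
The example of \cite{WLK} has access sets $\{1,2,4\}$, $\{2,3,6\}$, $\{1,4,5\}$, $\{3,5,6\}$ and unit rates. The first and last sets partition the nodes. Condition \eqref{reg2} gives $h(A_4|A_1)\geq3$ and $h(A_1|A_4)\geq3$, so $h([6])=6$. The two keys used in \cite{WLK} are therefore necessary.

Next take $J$ disjoint copies of the access sets $\{1,2\},\{2,3\},\{3,4\}$, with unit rates. The scheme of \cite{WLK} uses $J$ keys. Storing $(W_1,Z,Z+W_2,W_3)$ in each copy, with that copy's messages and a common key $Z$, uses only one. So linear key reuse can save a great deal. On the access structure \eqref{structure}, by contrast, it saves at most a factor $K^{\varepsilon}$.

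\section{Evaluating the Region}\label{sec_eval}
In this section we prove Theorem~\ref{thm_eval} and then compare our results with earlier ones.

\subsection{One message}
If $x$ is feasible in \eqref{lp}, then $h(X)=\sum_{n\in X\cap A_1}x_n$ satisfies \eqref{reg1}--\eqref{reg3} with $\rho=\sum_nx_n-R_1$. Conversely, given $h$, put $x_n=h(\{n\}|A_1\cap[n-1])\in[0,1]$ for $n\in A_1$. Then $\sum_nx_n=h(A_1)\leq\rho+R_1$. For $k\neq1$, submodularity gives
\begin{align}
R_1\leq h(A_1|A_k)\leq h(A_1)-h(A_1\cap A_k)\leq\sum_{n\in A_1\setminus A_k}x_n.
\end{align}
This proves part 1. It is close to the point-to-point result of \cite{ChengYeung}, and we include it to locate the threshold between one and two messages.

\subsection{Two or more messages}
We use two known results. Yashfe \cite[Theorem~1]{Yashfe} proved that no algorithm decides, given $n$ and an integer-valued set function $g$ on $[n]$, whether $g\in\Ent_n$. Mat\'u\v s \cite{Matus} proved that $\Ent_4$ is not polyhedral.

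Take a set $E$ of nodes, subsets $B_1,\dots,B_J\subseteq E$, and disjoint nonempty sets $P_1,\dots,P_J$ of further nodes. User $i\in[J]$ reads $B_i\cup P_i$ and has rate $R_i\in[0,|P_i|]$. One user of rate zero reads $E$. A \emph{test} is a triple $(i,F,\tau)$, with $F\subseteq E$ and $\tau\in\{0,\dots,|P_i|\}$, such that $\tau=|P_i|$ or $R_i=|P_i|$. For each test in a given list, add a user of rate zero who reads $F$ and $\tau$ nodes of $P_i$.

\begin{Lemma}\label{lem_tests}
For this access structure, $(\br,\rho)\in\cK_{\cA}$ if and only if some $f\in\Ent_{|E|}$ is at most one on singletons, has $f(E)\leq\rho$, and satisfies $f(B_i|F)\geq\min(\tau,R_i)$ for every test.
\end{Lemma}
\begin{IEEEproof}
For every test, $\min(\tau,R_i)=R_i+\tau-|P_i|=\tau R_i/|P_i|$.

Let $h$ be given by Theorem~\ref{thm_region}, and let $f$ be its restriction to $E$. Condition \eqref{reg2} for the user reading $E$ gives $R_{[K]}\leq h([N])-f(E)$, so $f(E)\leq\rho$. For a test user it gives $R_i\leq f(B_i|F)+|P_i|-\tau$.

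Conversely, put $h(X)=f(X\cap E)+\sum_i|X\cap P_i|R_i/|P_i|$. This function lies in $\Ent_N$ and satisfies \eqref{reg1} and \eqref{reg3}. In \eqref{reg2} we may assume $S\subseteq[J]$. The nodes outside $E$ contribute $R_S$ to $h(A_S|A_k)$, unless $k$ belongs to a test $(i,F,\tau)$ with $i\in S$. In that case they fall short by $\tau R_i/|P_i|$, and the nodes in $E$ contribute at least $f(B_i|F)$, which covers the difference.
\end{IEEEproof}

For part 2, let $g$ be an integer-valued set function on $[n]$. We may assume that $g$ is a polymatroid, since this can be checked and is necessary for $g\in\Ent_n$. Put $c=g([n])+1$ and $s=nc$. Let $E$ be the disjoint union of sets $C_1,\dots,C_n,M_1,\dots,M_n$ of $c$ nodes each. Write $C=\bigcup_iC_i$ and $M_X=\bigcup_{i\in X}M_i$. Take $J=2$ and
\begin{align}
B_1=C,\qquad B_2=M_{[n]},\qquad |P_1|=|P_2|=R_1=R_2=s,\qquad\rho=s+g([n]).
\end{align}
Use the test $(2,\emptyset,s)$ and, for every $X\subseteq[n]$, the tests
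\begin{align}
\big(1,\ M_X,\ s-c|X|+g(X)\big),\qquad\big(2,\ C\cup M_X,\ g([n])-g(X)\big).
\end{align}
We claim that $(\br,\rho)\in\cK_{\cA}$ if and only if $g\in\Ent_n$.

Suppose that $f$ is as in Lemma~\ref{lem_tests}. The first test forces $f(M_X)=c|X|$. The other two give, respectively,
\begin{align}
f(C\cup M_X)&=c|X|+f(C|M_X)\geq s+g(X),\\
f(C\cup M_X)&=f(E)-f(M_{[n]}|C\cup M_X)\leq s+g(X).
\end{align}
Thus $g(X)=f(M_X|C)$. A conditional entropy function is a convex combination of entropy functions, so $g\in\Ent_n$.

Conversely, let $g\in\Ent_n$. Lemma~\ref{lem_types} with $\gamma\leq1$ gives variables $Z_i$, each taking at most $Q^c$ values. Regard them as elements of $\mathbb Z_Q^c$. Let $T_1,\dots,T_n$ be uniform on $\mathbb Z_Q^c$, independent of each other and of $Z_{[n]}$. Assign the coordinates of $T_i$ to $C_i$, and those of $T_i+Z_i$ to $M_i$. Then $M_X$ has entropy $c|X|$, and $C\cup M_X$ has entropy $s+H(Z_X)$. Any limit point of these entropy functions as $\gamma\to0$ is a valid $f$. This proves the claim, and part 2 follows from \cite{Yashfe}.

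For part 3, let $E=[4]$, and let $g$ range over the polytope of polymatroids on $E$ that are at most one on singletons. For every nonempty $X\subseteq E$, introduce two users $i,i'$ with $|P_i|=|P_{i'}|=4$ and
\begin{align}
B_i=X,\quad R_i=g(X),\qquad B_{i'}=E,\quad R_{i'}=g(E)-g(X).
\end{align}
Use the tests $(i,\emptyset,4)$ and $(i',X,4)$, and put $\rho=g(E)$. The access structure does not depend on $g$, and $(\br,\rho)$ is linear in $g$. The inequalities in Lemma~\ref{lem_tests} hold exactly when $f=g$. If $\cK_{\cA}$ were a polyhedron, the members of $\Ent_4$ that are at most one on singletons would form a polytope. Its conical hull $\Ent_4$ would then be polyhedral, contrary to \cite{Matus}.

\subsection{Comparison}\label{sec_compare}
\begin{enumerate}
\item Dougherty, Freiling and Zeger \cite{DFZ} separated linear from nonlinear network coding by combining incompatible characteristics. Lubetzky and Stav \cite{LS} used the set systems of \cite{FW,Alon} to construct index coding instances on $n$ messages where scalar linear codes over a fixed field need length $n^{1-\varepsilon}$ and length $n^{\varepsilon}$ is achievable. Their better code is linear over another field. Lemmas~\ref{lem_cube} and~\ref{lem_poly} use the same pairing of two low-degree polynomials. The proof of Lemma~\ref{lem_cube} is a subgroup version of the tensor product argument for vector linear rank bounds; compare \cite{BC}.
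\item Blasiak, Kleinberg and Lubetzky \cite{BKL} used lexicographic products to obtain a polynomial gap, with a small exponent, between vector linear and nonlinear index codes. Our sets $F_\bx$ form a product of this kind, and Algorithm~\ref{alg} composes linear schemes over different fields in the spirit of Beimel and Ishai \cite{BI}. Two features give the form of Theorem~\ref{thm_gap}. Letting a user read a whole sphere $B(x)$, instead of a single point, makes the cost of each level constant. Using a different prime at each level makes the exponent tend to one for all abelian schemes at once.
\item Chan and Grant \cite{CG} encoded the entropy cone in network coding problems and deduced that abelian codes are suboptimal there. The reductions above are in the same spirit. In DMUSS the capacity region is the explicit polytope \eqref{capacity}, so the complexity comes entirely from the constraint on the key.
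\end{enumerate}

\section{Conclusions}\label{sec_concl}
We have studied how far the key consumption of the capacity-achieving scheme of \cite{WLK} can be reduced. On the access structures constructed here, linear schemes need key rate at least $K^{1-\varepsilon}$, while a nonlinear scheme with large shares needs only $C(\varepsilon)$. In general, the optimal trade-off is approached by linear decoders acting on correlated shares. Membership in the resulting region is undecidable once two messages have positive rate and the number of users is unrestricted. We do not know whether $C(\varepsilon)$ can be replaced by an absolute constant.

\begin{thebibliography}{99}
\bibitem{Shannon} C. E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol. 28, 1949.
\bibitem{Blakley} G. R. Blakley, ``Safeguarding cryptographic keys,'' in \emph{Proc. AFIPS National Computer Conference}, 1979.
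\bibitem{Shamir} A. Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol. 22, 1979.
\bibitem{SM} M. Soleymani and H. Mahdavifar, ``Distributed multi-user secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
\bibitem{KMM} A. Khalesi, M. Mirmohseni, and M. A. Maddah-Ali, ``The capacity region of distributed multi-user secret sharing,'' arXiv:2103.01568, 2021.
\bibitem{WLK} J. Wu, N. Liu, and W. Kang, ``The capacity region of distributed multi-user secret sharing under the perfect privacy condition,'' arXiv:2302.03920, 2023.
\bibitem{BM} C. Blundo and B. Masucci, ``Randomness in multi-secret sharing schemes,'' \emph{J. Universal Comput. Sci.}, vol. 5, no. 7, 1999.
\bibitem{Anil} H. K. P. Anilkumar, A. Rajesh, V. Narayanan, M. M. Prabhakaran, and V. M. Prabhakaran, ``Randomness requirements for three-secret sharing,'' in \emph{Proc. IEEE ISIT}, 2023.
\bibitem{Mar} P. Marszalik, ``The price of privacy: Randomness complexity of graph-based multi-secret sharing,'' arXiv:2610.10002, 2026.
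\bibitem{ChengYeung} F. Cheng and R. W. Yeung, ``Performance bounds on a wiretap network with arbitrary wiretap sets,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{DFZ} R. Dougherty, C. Freiling, and K. Zeger, ``Insufficiency of linear coding in network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{LS} E. Lubetzky and U. Stav, ``Non-linear index coding outperforming the linear optimum,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009; arXiv:0806.1919.
\bibitem{BKL} A. Blasiak, R. Kleinberg, and E. Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' in \emph{Proc. IEEE FOCS}, 2011; arXiv:1108.2489.
\bibitem{FW} P. Frankl and R. M. Wilson, ``Intersection theorems with geometric consequences,'' \emph{Combinatorica}, vol. 1, 1981.
\bibitem{Alon} N. Alon, ``The Shannon capacity of a union,'' \emph{Combinatorica}, vol. 18, 1998.
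\bibitem{BI} A. Beimel and Y. Ishai, ``On the power of nonlinear secret-sharing,'' in \emph{Proc. IEEE Conf. Computational Complexity}, 2001.
\bibitem{KY} D. E. Knuth and A. C. Yao, ``The complexity of nonuniform random number generation,'' in \emph{Algorithms and Complexity: New Directions and Recent Results}. Academic Press, 1976.
\bibitem{Yeung} R. W. Yeung, \emph{Information Theory and Network Coding}. Springer, 2008.
\bibitem{ChanYeung} T. H. Chan and R. W. Yeung, ``On a relation between information inequalities and group theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{PT} M. P\u{a}tra\c{s}cu and M. Thorup, ``The power of simple tabulation hashing,'' \emph{J. ACM}, vol. 59, 2012.
\bibitem{Yashfe} G. Yashfe, ``On the recognition problem for limits of entropy functions,'' arXiv:2509.06302, 2025.
\bibitem{Matus} F. Mat\'u\v s, ``Infinitely many information inequalities,'' in \emph{Proc. IEEE ISIT}, 2007.
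\bibitem{BC} B. Bukh and C. Cox, ``On a fractional version of Haemers' bound,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{CG} T. Chan and A. Grant, ``Dualities between entropy functions and network codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008; arXiv:0708.4328.
\end{thebibliography}
\end{document}
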